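# Alias-Free Sampling of Alpha Stable Signals with Additive Error: A Characterization, and the Exact Threshold for Poisson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—One path of a complex harmonizable symmetric α-stable process, 0 < α < 2, is observed on a set of times whose gaps are bounded below. No band limit is assumed. The additive error is the sum of a constant, a subgaussian vector and a term of small mean square, and it may depend on the signal. We characterize the sets from which α and the spectral density can be identified under such errors. They are the sets which do not become approximately periodic, in an averaged sense, when a Sidon set is deleted. On each of them, successive maxima of a tapered periodogram give an estimator. The proof rests on a new inequality for randomly translated spectral windows. For Poisson sampling with bounded nonincreasing intensity, we also find the exact threshold without any error. If the expected number of samples up to time R is not O(log R), distinct spectral densities give mutually singular laws. If it is O(log R), all positive continuous densities of bounded variation with the same integral and the same α give equivalent laws.

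**Keywords**—Spectral density, stable processes, aliasing, periodogram, Sidon sets, Poisson sampling.

## I. INTRODUCTION

We study the stationary harmonizable process

$$Z(t)=\int_{\mathbb R}e^{itu}\,d\xi(u),\tag{1}$$

where ξ is a complex isotropic symmetric α-stable random measure, 0 < α < 2. Its control measure has a nonzero integrable density φ, the spectral density. We normalize φ, by a factor depending only on α, so that the LePage series [1] reads

$$Z(t)=\sum_{k\ge1}A_ke^{itV_k},\qquad A_k=r_ke^{i\theta_k},\quad r_k=(b/\Gamma_k)^{1/\alpha},\quad b=\int\phi .\tag{2}$$

Here the $\Gamma_k$ are the arrival times of a unit Poisson process, the $\theta_k$ are i.i.d. uniform angles, and the $V_k$ are i.i.d. with density φ/b. The three sequences are independent. Almost surely $r_1>r_2>\cdots$ and $\sum r_k^2<\infty$.

Masry and Cambanis [2] estimate φ from a continuous record. The paper [3], which is our starting point, uses equally spaced samples affected by an unknown constant. It avoids aliasing by assuming that φ vanishes outside a known band. For real processes, Hoang and Spodarev [4] locate the frequencies $V_k$ from periodogram peaks and then smooth them. For second-order processes, alias-free random sampling goes back to [5], [6].

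These works analyze particular sampling schemes. We ask which sets $T$ allow φ to be found, without a band limit, from one path

$$X_t=a+Z(t)+\zeta_t,\qquad t\in T,\tag{3}$$

where $a$ is an unknown constant and ζ is an error of unknown law.

Theorem 3 gives a necessary and sufficient condition for every $T$ with gaps bounded below, when ζ is subgaussian up to a term of small mean square. In particular, times satisfying $\log t_N=o(N)$ suffice under a non-periodicity condition. A randomly jittered set suffices exactly when the original set is not a Sidon set.

The necessity in Theorem 3 refers to this class of errors, and we do not claim it for exact data on an arbitrary set. For Poisson sampling with bounded nonincreasing intensity, Theorem 4 settles the case of exact data as well. The threshold is logarithmic growth of the number of samples.

The main difficulty is that the spectral window of an arbitrary set may have many large side lobes. The recovery guarantees for greedy methods in [7], [8] use random sampling times or small coherence. Tropp [9] allows an arbitrary set, but studies conditioning on a random support. Theorem 1 shows that, as soon as a taper suppresses white noise, the side lobes of finitely many random frequencies cannot add up to more than one main lobe.

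The closest result we know is the theorem of Bourgain and Milman [10]: continuous functions with spectrum in a non-Sidon set contain the spaces $\ell_\infty^K$ uniformly. Theorem 1 realizes these spaces by random translates of a prescribed window. Its proof borrows the logarithmic linearization of Méla and Pisier [11], [12], and a tensor power argument in the manner of James [13]. The Poisson threshold parallels the Katznelson–Malliavin dichotomy for random sets of integers [14].

Section II fixes notation and Section III proves the window inequality. Section IV constructs the estimator. Section V contains the characterization, and Section VI treats Poisson sampling.

## II. TAPERS AND SIDON SETS

A *sampling set* is a subset of ℝ with gaps at least 1. Any other positive minimal gap reduces to this case by a change of time unit. A *taper* is a finitely supported probability $\mu=(\mu_t)$ on a sampling set. Its window is

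$$H_\mu(x)=\sum_t\mu_te^{-itx}.$$

Let $g_t$ be independent standard complex Gaussian variables, with $E|g_t|^2=1$. For finitely supported $c$, put

$$w_\Omega(c)=E\sup_{|x|\le\Omega}\Big|\sum_tc_tg_te^{itx}\Big|,\qquad w=w_\pi .$$

A random vector ζ is *σ-subgaussian* if $\|\sum c_t\zeta_t\|_{L^p}\le\sigma\sqrt p\,\|c\|_2$ for all such $c$ and all $p\ge1$. Examples are independent centered uniformly bounded variables, and centered Gaussian sequences with bounded covariance operator.

A *(σ, ε)-error* is a sum $\zeta'+\zeta''$, where $\zeta'$ is σ-subgaussian and $\sup_tE|\zeta''_t|^2\le\varepsilon^2$. It need not be independent of $Z$. The letter $C$ denotes constants whose value may change.

**Lemma 1.**

(a) $w$ is a norm, nondecreasing in each $|c_t|$. Moreover $\|c\|_2\le2w(c)$ and $w_\Omega\le(1+\Omega)w$.

(b) Moving each time by at most 1 multiplies $w$ by at most $e^\pi$.

(c) If ζ is σ-subgaussian, then $E\sup_{|x|\le\Omega}|\sum c_t\zeta_te^{-itx}|\le C\sigma(1+\Omega)w(c)$.

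(d) The uniform taper on $N$ points of $[-R,R]$ satisfies $w\le C\sqrt{\log(2+R)/N}$.

*Proof.* (a) The norm $w$ depends only on the moduli $|c_t|$, so it is monotone. Taking $x=0$ gives the first inequality, and stationarity in $x$ gives the second.

(b) Expand $e^{i(t+h_t)x}=\sum_j(ix)^jh_t^je^{itx}/j!$ and use monotonicity.

(c) This follows from (a) and Talagrand's comparison theorem [15]. That theorem bounds the expected supremum of a subgaussian process by a constant times that of the corresponding Gaussian process.

(d) Bound the maximum of the Gaussian variables, each of variance $1/N$, on a grid of mesh $1/((1+R)N)$. The expected error between grid points is at most $1/N$, and $N\le2R+1$. ∎

A set $B\subset\mathbb Z$ is *Sidon* with constant κ if $\sum|c_t|\le\kappa\sup_x|\sum c_te^{itx}|$ for all finitely supported $c$ on $B$. A sampling set is called Sidon if the set of integer parts of its points is Sidon. Finite sets and geometric progressions are examples. We use two classical theorems.

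- **(P)** (Pisier [16].) If $B\subset\mathbb Z$ and $w(1_S)\ge\delta|S|$ for every finite $S\subset B$, then $B$ is Sidon, with a constant depending only on δ > 0.
- **(R)** (Rudin [17].) If $B\subset\mathbb Z$ is Sidon and $V$ is uniform modulo 2π, then $(e^{itV})_{t\in B}$ is subgaussian.

**Lemma 2.** A sampling set $S$ is non-Sidon if and only if it carries tapers with arbitrarily small $w$. If $S$ is Sidon and $V$ has a bounded, compactly supported density, then $(e^{itV})_{t\in S}$ is subgaussian.

*Proof.* By Lemma 1(b), the first assertion reduces to sets of integers. There it follows from the definition and (P). For the second, expand $e^{itV}=\sum_j(iV)^j(t-\lfloor t\rfloor)^je^{i\lfloor t\rfloor V}/j!$ and apply (R) to each term. ∎

## III. RESOLUTION OF THE PERIODOGRAM

Let $G=(\mathbb R/2\pi\mathbb Z)^2$, and put $\chi_t(x,\theta)=e^{i(tx+\theta)}$ for $t\in\mathbb Z$. These characters are distinct and nontrivial, and no product of two of them is trivial. Adding $(0,\pi)$ changes the sign of all of them. For real $c$ supported in ℤ,

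$$w(c)=E\max_{u\in G}\operatorname{Re}\sum_tc_t\bar g_t\chi_t(u).$$

An *L-selector* is a random vector $(U_0,\dots,U_L)$ in $G^{L+1}$ with three properties:

- $U_1,\dots,U_L$ are independent and uniform;
- its law is unchanged when the same element is added to all coordinates;
- $\rho_t=E\chi_t(U_0-U_k)$ is real and does not depend on $k\ge1$.

Its *gain* on a finite set $B$ is $\min_{t\in B}L\rho_t$. One may think of $U_0$ as a spurious frequency correlated with $L$ true ones. By invariance, $U_0$ is uniform and

$$E[\chi_t(U_0)\mid U_k]=\rho_t\chi_t(U_k).\tag{4}$$

Selectors can be composed. Take $K$ independent copies of an $L$-selector, and use their $K$ variables $U_0$ as the inputs of a $K$-selector. Draw its output from the conditional law given these inputs. Adding one independent uniform element to all coordinates ensures invariance. By (4), the result is a $KL$-selector whose coefficients $\rho_t$ are the products of the two sets of coefficients. Thus a $K$-selector of gain at least γ > 0 yields $K^j$-selectors of gain at least $\gamma^j$.

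**Lemma 3.** For each integer $d\ge1$ there is a real measure τ on $[0,1/2]$, of total variation $D\in[2,4d^2]$, such that

$$\int r\,d\tau=1,\qquad\Big|\int r^j\,d\tau\Big|\le4d^22^{-d}\quad(j=0,2,3,\dots).$$

*Proof.* Markov's inequality gives $|P'(0)|\le4d^2\sup_{[0,1/2]}|P|$ for polynomials of degree at most $d$. By the Hahn–Banach theorem, the functional $P\mapsto P'(0)$ is represented by a measure of total variation at most $4d^2$. For $j>d$, use $r^j\le2^{-d}$. ∎

**Lemma 4.** Given $K\ge2$ and γ > 1, there is $\delta_0>0$ with the following property. If a finite set $B\subset\mathbb Z$ has a $K$-selector of gain at least γ, then $w(1_S)\ge\delta_0|S|$ for all $S\subset B$.

*Proof.* Replace $B$ by a nonempty subset minimizing $w(1_S)/|S|$. Write $n=|B|$ and $\delta=w(1_B)/n$. We obtain a contradiction when δ is small in terms of $K$ and γ.

Take τ from Lemma 3 with $d=\lceil4\log_2(1/\delta)\rceil$. Its moments other than the first are then at most $\delta^3$ in modulus, and $D\le C\log^2(1/\delta)$.

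*Step 1: a coupling with many correlated coordinates.* Suppose that $s\in[0,1]^B$ and $\sum s_t\ge n/4$. Then $s_t\ge1/8$ for at least $n/8$ indices, so minimality gives $w(s)\ge\delta n/64$.

The laws of pairs $(g,U)$, with $g$ standard Gaussian in $\mathbb C^B$ and $U\in G$, form a weakly compact convex set. The numbers $c_t=\operatorname{Re}E\bar g_t\chi_t(U)$ are continuous affine functions of the law, and the maximum of $\sum s_tc_t$ is $w(s)$. By the minimax theorem, one law satisfies $\sum s_tc_t\ge\delta n/64$ for all the above $s$. Taking indicators for $s$, we see that

$$c_t\ge\delta/64\quad\text{outside at most }n/4\text{ indices}.\tag{5}$$

Replace $(g,U)$ by $(\bar g,-U)$ with probability 1/2. Then replace it by $((\chi_t(U')g_t)_t,\,U+U')$, where $U'$ is independent and uniform. The $c_t$ are unchanged, $U$ becomes uniform, and orthogonality of characters gives

$$E\bar g_s\chi_t(U)=c_t1_{s=t},\qquad Eg_s\chi_t(U)=0 .$$

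Hence $f_t(g)=E[\chi_t(U)\mid g]$ equals $c_tg_t$ plus Wiener chaoses of order at least two.

*Step 2: a large ball.* Give $G$ the invariant pseudometric $(\sum_{t\in B}|\chi_t(u)-\chi_t(u')|^2)^{1/2}$. By Sudakov's inequality [15], $G$ is covered by at most $e^h$ balls of radius $\sqrt n/2$, where $h=C\delta^2n$. The ball centered at 0 therefore has Haar measure at least $e^{-h}$.

Let $N$ be uniform on this ball. The numbers $b_t=E\chi_t(N)$ are real, and $\sum2(1-b_t)\le n/4$. Thus

$$b_t\ge1/2\quad\text{outside at most }n/4\text{ indices}.\tag{6}$$

*Step 3: linearization.* Start from a standard Gaussian $g$. Independently draw $r$ with law $|\tau|/D$, a standard Gaussian $g'$, and $N$. Draw $U$ from the conditional law of Step 1, given the Gaussian vector $rg+\sqrt{1-r^2}\,g'$. Put $Y=U+N$, and add $(0,\pi)$ if τ has negative sign at $r$.

Then $Y$ is uniform, and its conditional density given $g$ is at most $e^h$. The Ornstein–Uhlenbeck operator multiplies the $j$th chaos by $r^j$. Lemma 3 therefore gives

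$$E[\chi_t(Y)\mid g]=\frac{b_tc_t}{D}\,g_t+R_t(g),\qquad\|R_t\|_{L^2}\le\delta^3.\tag{7}$$

*Step 4: one Gaussian vector correlated with many independent frequencies.* Since $Y$ is uniform, the conditional law of $g$ given $Y$ has density at most $e^h$ with respect to the Gaussian law.

Talagrand's transport inequality [18] bounds the squared quadratic Wasserstein distance to the Gaussian law by twice the relative entropy. Apply it conditionally on $Y$. We obtain a standard Gaussian $g^-$, independent of $Y$, with $E\sum_t|g_t-g_t^-|^2\le2h$. For an absolute constant $C_1$,

$$\|g_t-g_t^-\|_{L^2}\le C_1\delta\quad\text{outside at most }n/4\text{ indices}.\tag{8}$$

Let $B_0$ be the set of indices satisfying (5), (6) and (8). Then $|B_0|\ge n/4$. Let $L=K^j$ be the largest power of $K$ not exceeding $1/(2C_1\delta)$.

Take a standard Gaussian $g^0$ and uniform $Y_1,\dots,Y_L$, all independent. Using fresh randomness at each stage, draw $g^k$ from the conditional law of $g$ given $(g^-,Y)=(g^{k-1},Y_k)$. By induction, $(g^{k-1},Y_k,g^k)$ has the law of $(g^-,Y,g)$. Moreover $g^L$ and $Y_k$ are conditionally independent given $g^k$.

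For $t\in B_0$ we have $\|g^L_t-g^k_t\|_{L^2}\le1/2$, and so $\operatorname{Re}E\bar g_t^Lg_t^k\ge1/2$. Conditional independence and (7) now give

$$\operatorname{Re}E\,\bar g^L_t\chi_t(Y_k)\ge\frac{\delta}{256D}-\delta^3\ge\frac{\delta}{512D},\qquad t\in B_0,\ 1\le k\le L.\tag{9}$$

*Step 5: the contradiction.* Take an $L$-selector of gain at least $\gamma^j$, and put

$$F_t(y)=E[\chi_t(U_0)\mid(U_1,\dots,U_L)=y].$$

By (4), $F_t$ has mean zero, and the first-order part of its Hoeffding decomposition is $\rho_t\sum_k\chi_t(y_k)$.

Let $T_r$ be the averaging operator which, independently for each coordinate, keeps it with probability $r$ and otherwise resamples it. It multiplies the part of order $l$ by $r^l$. Hence

$$\int T_rF_t\,d\tau(r)=\rho_t\sum_k\chi_t(y_k)+R'_t(y),\qquad\|R_t'\|_{L^2}\le\delta^3.$$

The vector $(T_rF_t(y))_t$ is an average of vectors $(\chi_t(u))_t$. Since $g^L$ is standard Gaussian,

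$$\Big|\sum_{t\in B_0}E\,\bar g_t^L\,T_rF_t(Y_1,\dots,Y_L)\Big|\le w(1_{B_0})\le\delta n .$$

Integrating against τ and using (9), we find

$$\frac n4\,\gamma^j\,\frac{\delta}{512D}\le D\delta n+\delta^3n.$$

Thus $\gamma^j\le C\log^4(1/\delta)$. But $K^{j+1}>1/(2C_1\delta)$, so $\gamma^j$ grows at least like a positive power of $1/\delta$. This is impossible for small δ. ∎

For finitely supported $\mu\ge0$ on ℤ and independent uniform $U_k\in G$, define

$$\Delta_K(\mu)=E\max_{u\in G}\operatorname{Re}\sum_t\mu_t\sum_{k=1}^K\chi_t(u-U_k).$$

This functional is continuous, subadditive and positively homogeneous, and it is at most $K\|\mu\|_1$.

**Lemma 5.** For $K\ge2$ and γ > 1, every taper on ℤ satisfies $\Delta_K(\mu)\le\gamma+C(K,\gamma)\,w(\mu)$.

*Proof.* Among the measures $0\le\mu'\le\mu$ with $\Delta_K(\mu')\le\gamma\|\mu'\|_1$, choose one of maximal mass. We may assume that the support $B$ of $\mu-\mu'$ is nonempty. Every probability on $B$ has $\Delta_K>\gamma$, since otherwise a small multiple of it could be added to $\mu'$.

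By the minimax theorem, there is a coupling of some $U_0$ with $U_1,\dots,U_K$ such that

$$\operatorname{Re}\sum_kE\chi_t(U_0-U_k)\ge\gamma\quad\text{for all }t\in B.$$

Average it over permutations of $U_1,\dots,U_K$, simultaneous change of sign, and common translations. The result is a $K$-selector of gain at least γ on $B$.

Lemma 4 and (P) give $\|\mu-\mu'\|_1\le C(K,\gamma)w(\mu-\mu')\le C(K,\gamma)w(\mu)$. Finally, $\Delta_K(\mu)\le\gamma+K\|\mu-\mu'\|_1$. ∎

**Theorem 1.** Let $\mu_n$ be any tapers with $w(\mu_n)\to0$, and let $H_n$ be their windows. Let $V_1,\dots,V_K$ be independent real variables with densities. Then $H_n(V_1)\to0$ in probability, and for every Ω,

$$\sup_{|x|\le\Omega}\ \sum_{k=1}^K|H_n(x-V_k)|\le1+o_P(1).\tag{10}$$

*Proof.* We may assume $K\ge2$. Suppose first that the tapers are supported in ℤ and that the $V_k$ are uniform modulo 2π. Then $E|H_n(V_1)|^2=\|\mu_n\|_2^2\to0$.

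With independent uniform angles $\theta_k$, set

$$\Phi_n(V,\theta)=\max_x\Big|\sum_ke^{i\theta_k}H_n(x-V_k)\Big|.$$

Its mean is $\Delta_K(\mu_n)$, so $\limsup E\Phi_n\le1$ by Lemma 5. Taking $x=V_1$ shows that $E(1-\Phi_n)_+\to0$. Therefore $E(\Phi_n-1)_+\to0$.

The function $\Phi_n$ is 1-Lipschitz in each angle. For $0<\eta<1$, it follows that

$$\eta\,\Big(\frac{\eta}{\pi K}\Big)^KP\Big(\max_\theta\Phi_n>1+2\eta\Big)\le E(\Phi_n-1)_+\to0.$$

Since $\max_\theta\Phi_n=\max_x\sum_k|H_n(x-V_k)|$, this case is proved. Convergence in probability persists under an absolutely continuous change of law. The $V_k$ may therefore have arbitrary densities.

In general, fix an integer $q\ge1$ and transport $\mu_n$ by $t\mapsto\lfloor qt\rfloor$. By Lemma 1, the new taper has $w\le e^\pi(1+\pi q)w(\mu_n)\to0$. Its window $H_n^q$ satisfies $|H_n(x)-H^q_n(x/q)|\le|x|/q$. Apply the integer case to the variables $V_k/q$, then let $q\to\infty$. ∎

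## IV. ESTIMATOR CONSTRUCTION

Fix tapers $\mu_n$ on $T$ and a search range Ω. For a sequence $y$ on $T$, put

$$d_n(y,x)=\sum_t\mu_{n,t}\,y_te^{-itx},\qquad\|y\|_n=\sup_{|x|\le\Omega}|d_n(y,x)|.$$

Note that $\|y\|_n\le\|y\|_{L^2(\mu_n)}$. Set $\hat a=d_n(X,0)$ and $X^1=X-\hat a$. Recursively, let $\hat V_k$ be the smallest maximizer of $|d_n(X^k,\cdot)|$ on $[-\Omega,\Omega]$, and put

$$\hat A_k=d_n(X^k,\hat V_k),\qquad X^{k+1}_t=X^k_t-\hat A_ke^{it\hat V_k}.$$

This is the CLEAN procedure [19], also called matching pursuit. Neither $\hat a-a$ nor $(\hat A_k,\hat V_k)$ depends on $a$.

**Lemma 6.** Suppose that $w(\mu_n)\to0$, and that the error in (3), which may vary with $n$, satisfies $\|\zeta\|_n\to0$ in probability. Then $\hat a\to a$. For each fixed $k$, on the event $\{\max_{l\le k}|V_l|\le\Omega\}$,

$$|H_n(\hat V_k-V_k)|\to1,\qquad|\hat A_k|\to r_k,\qquad d_n(X^k,V_k)\to A_k.$$

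All limits are in probability.

*Proof.* Given the amplitudes $r_l$, the mean square of $d_n(Z,0)$ is $E|H_n(V_1)|^2\sum r_l^2$, which tends to zero. This proves $\hat a\to a$, and also the case $k=1$ of

$$\Big\|X^k-\sum_{l\ge k}A_le^{itV_l}\Big\|_n=o_P(1).\tag{11}$$

Assume (11), and put $h(x)=|H_n(x-V_k)|$. Given the amplitudes, the terms of index $l>K$ contribute a seminorm of mean square at most $\sum_{l>K}r_l^2$. Apply Theorem 1 to $V_k,\dots,V_K$, let $n\to\infty$, and then let $K\to\infty$. Uniformly for $|x|\le\Omega$, we get

$$|d_n(X^k,x)-A_kH_n(x-V_k)|\le r_{k+1}(1-h(x))+o_P(1).\tag{12}$$

At $x=V_k$ this gives $d_n(X^k,V_k)\to A_k$. Since $\hat V_k$ is a maximizer,

$$r_k\le r_kh(\hat V_k)+r_{k+1}(1-h(\hat V_k))+o_P(1).$$

As $r_k>r_{k+1}$, we conclude that $h(\hat V_k)\to1$. Then (12) gives $\hat A_k=A_kH_n(\hat V_k-V_k)+o_P(1)$. Consequently

$$\|A_ke^{itV_k}-\hat A_ke^{it\hat V_k}\|^2_{L^2(\mu_n)}=r_k^2(1-h(\hat V_k)^2)+o_P(1)=o_P(1).$$

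This proves (11) for $k+1$. ∎

Call a sequence of tapers *resolving* if

$$w(\mu_n)\to0\quad\text{and}\quad\limsup_n\ \sup_{x\in Q}|H_n(x)|<1\ \text{ for every compact }Q\not\ni0.\tag{13}$$

For such a sequence, Lemma 6 yields $\hat V_k\to V_k$ on the event stated there.

Following the idea of [4], we smooth the detected frequencies. Let $W$ be a continuous, compactly supported probability density. For $K\ge2$, define

$$\hat\alpha=\frac{\log K}{\log(|\hat A_K|/|\hat A_{K^2}|)},\qquad\hat\phi(x)=|\hat A_K|^{\hat\alpha}\sum_{k=1}^K\sqrt K\,W\big(\sqrt K(x-\hat V_k)\big).\tag{14}$$

Arbitrary fixed values are used unless $|\hat A_K|>|\hat A_{K^2}|>0$. The parameters $(\alpha,\phi)$ carry the distance $|\alpha-\alpha'|+\|\phi-\phi'\|_1$.

**Theorem 2.** Let the sampling set $T$ carry a resolving sequence.

(a) For each compact set Θ of parameters and each η > 0, there are $K$, Ω and ε > 0 with the following property. For every σ and all sufficiently large $n$,

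$$P\big(|\hat a-a|+|\hat\alpha-\alpha|+\|\hat\phi-\phi\|_1>\eta\big)<\eta,\tag{15}$$

uniformly over Θ, over $a\in\mathbb C$ and over all (σ, ε)-errors.

(b) Suppose that the error is subgaussian. On any countable union of compact parameter sets, one sequence of estimators (14) is consistent in probability. Moreover, for every parameter and every real $s$, the value $Z(s)$ is almost surely a measurable function of $(X_t)_{t\in T}$.

Part (b) covers, for example, all α and all densities of bounded variation with $\int\phi(x)\log(2+|x|)\,dx<\infty$.

*Proof.* (a) Let $(\tilde\alpha,\tilde\phi)$ be (14) computed from the true $(A_k,V_k)$. Since $\Gamma_k/k\to1$, almost surely

$$\frac{\tilde\alpha}{\alpha}=\frac{\log K}{\log(\Gamma_{K^2}/\Gamma_K)}=1+o\Big(\frac1{\log K}\Big),\qquad Kr_K^{\tilde\alpha}=K\Big(\frac b{\Gamma_K}\Big)^{\tilde\alpha/\alpha}\to b,$$

uniformly on Θ. The mean $L^1$ error of a kernel estimator with $K$ observations and bandwidth $K^{-1/2}$ tends to zero for every density [20]. By maximal coupling, this error is a 2-Lipschitz function of the density. The convergence is therefore uniform on compact sets.

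Choose $K$ so that, throughout Θ, the error of $(\tilde\alpha,\tilde\phi)$ exceeds η/2 with probability less than η/3. Then choose Ω so that $P(\max_{k\le K^2}|V_k|>\Omega)<\eta/3$ throughout Θ.

We claim that, for some ε > 0, (15) holds whenever $n\ge1/\varepsilon$ and $E\|\zeta\|_n\le2\varepsilon$. Otherwise it fails along a sequence with $n_i\to\infty$, $E\|\zeta^i\|_{n_i}\to0$ and $(\alpha_i,\phi_i)\to(\alpha,\phi)\in\Theta$.

Construct the corresponding series $Z^i$ and $Z$ from the same $\Gamma_k$ and $\theta_k$, with maximally coupled frequencies. Almost surely, uniformly in $t$,

$$E\big[|Z^i(t)-Z(t)|^2\mid\Gamma\big]\le2\sum_k(r_k^i-r_k)^2+8P(V_1^i\ne V_1)\sum_kr_k^2\to0 .$$

Lemma 6 thus applies to $Z$ with the error $\zeta^i+Z^i-Z$. By continuity of (14), the probability in (15) has upper limit at most 2η/3. This contradiction proves the claim.

For a (σ, ε)-error, Lemma 1(c) gives $E\|\zeta\|_n\le\varepsilon+C\sigma(1+\Omega)w(\mu_n)$. Assertion (a) follows.

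(b) Apply (a) to increasing compact sets $\Theta_j$, with $\eta=1/j$ and $\sigma=j$. For the last assertion, let $n\to\infty$ and then $\Omega\to\infty$ in Lemma 6. This shows that each $V_k$, and then each $A_k$, is a limit in probability of functions of the data. Now use (2). ∎

## V. ALIAS-FREE SETS

For two parameters, let $d_\varepsilon$ be the infimum of the total variation distance between the two laws of $(X_t)_{t\in T}$. The infimum runs over all constants and all (σ, ε)-errors in each model, with σ arbitrary. We call $T$ *stably alias-free* if $d_\varepsilon\to1$ as $\varepsilon\to0$ for every two distinct parameters. We write $\hat\nu(t)=\int e^{itx}d\nu(x)$.

**Theorem 3.** For a sampling set $T$, the following are equivalent.

(i) $T$ is stably alias-free.

(ii) For every nonempty compact $Q\not\ni0$ there is η > 0 such that, for every complex measure ν on $Q$ of total variation at most 1, the set

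$$\{t\in T:\ |1-\hat\nu(t)|>\eta\}$$

is not Sidon.

(iii) $T$ carries a resolving sequence of tapers.

If these conditions fail, then for every α there are two distinct smooth, compactly supported densities with $d_\varepsilon=0$ for all ε > 0.

When ν is a point mass of modulus one at $x$, the set in (ii) consists of the times that stay away from an arithmetic progression of step $2\pi/|x|$. General measures ν describe averages of such progressions.

*Proof.* (iii) ⇒ (i). Apply Theorem 2(a) to a two-point set Θ, and decide in favor of the parameter nearer to the estimate.

(ii) ⇒ (iii). Fix $Q$, its number η, and δ > 0. The tapers on $T$ with $w\le\delta$ form a convex set $\mathcal M$. By Lemma 2, for each ν some $\mu\in\mathcal M$ is carried by the set in (ii). On that set $\operatorname{Re}\hat\nu(t)\le1-\eta^2/2$, because $|\hat\nu|\le1$.

The measures ν form a weak-* compact convex set. The minimax theorem gives

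$$\inf_{\mu\in\mathcal M}\sup_Q|H_\mu|=\sup_\nu\inf_{\mu\in\mathcal M}\operatorname{Re}\sum_t\mu_t\hat\nu(t)\le1-\eta^2/2 .$$

Apply this to $Q_m=\{1/m\le|x|\le m\}$. We obtain tapers $\mu_{m,n}$ with $w\le1/n$ whose windows have modulus at most $1-\eta_m^2/4$ on $Q_m$. Then

$$\mu_n=(1-2^{-n})^{-1}\sum_{m\le n}2^{-m}\mu_{m,n}$$

is a resolving sequence.

(i) ⇒ (ii). Suppose that (ii) fails for $Q$. There are then measures $\nu_j$ for which $S_j=\{t\in T:|1-\hat\nu_j(t)|>1/j\}$ is Sidon. Write

$$\hat\nu_j(t)=Ee^{i(\beta_j+tD_j)},$$

with $D_j\in Q$ and a random angle $\beta_j$. Any missing mass is supplied with an independent uniform angle. Along a subsequence, $D_j$ converges in law to some $D\in Q$.

Let $V$ be independent of these variables, with a smooth, compactly supported density φ. Let $\psi_j$ and ψ be the densities of $V+D_j$ and $V+D$. Then $\psi_j\to\psi$ in $L^1$. Also $\psi\ne\phi$. Indeed, equality would give $Ee^{itD}=1$ near $t=0$, and hence $D=0$.

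Choose $V'$ with density ψ, maximally coupled with $V+D_j$. Take independent copies $(V_k,V_k',\beta_{j,k})$ of $(V,V',\beta_j)$. Define $Z$ by (2), and put

$$Z'(t)=\sum_kr_ke^{i(\theta_k+\beta_{j,k}+tV_k')}.$$

The process $Z'$ has parameter $(\alpha,\psi)$. Let $F=\{\sum r_k^2\le M\}$ and $\zeta=(Z'-Z)1_F$. For $t\in T\setminus S_j$,

$$E|\zeta_t|^2\le M\big(2/j+4\|\psi_j-\psi\|_1\big).$$

On $S_j$, condition on the amplitudes. By Lemma 2, each of $Z$ and $Z'$ is then a sum of independent centered vectors with subgaussian constants at most $C_jr_k$. Squares of these constants add, up to an absolute factor. Hence ζ restricted to $S_j$ is subgaussian.

Given ε and $M$, it follows that ζ is a (σ, ε)-error for large $j$ and some σ. Since $Z+\zeta=Z'$ on $F$, we have $d_\varepsilon\le P(F^c)$. Letting $M\to\infty$ gives $d_\varepsilon=0$. ∎

**Remark.** If $T$ itself is Sidon, identification already fails with subgaussian errors independent of the signal. Take independent $Z$ and $Z'$, with any indices and any bounded, compactly supported densities. Let $F$ and $F'$ be the corresponding amplitude events. Then $Z+Z'1_{F'}=Z'+Z1_F$ on $F\cap F'$, an event of probability arbitrarily near one.

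**Corollary 1.** Let $0\le t_1<t_2<\cdots$ have gaps at least 1. Suppose that $\log t_N=o(N)$, and that

$$\limsup_N\ \sup_{x\in Q}\Big|\frac1N\sum_{n\le N}e^{it_nx}\Big|<1\quad\text{for every compact }Q\not\ni0.$$

Then the set is stably alias-free, and Theorem 2 holds with the ordinary, uniformly weighted periodogram.

*Proof.* Use Lemma 1(d). ∎

For example, $t_n=n^\beta$ qualifies for every non-integer β > 1, by van der Corput's estimates.

**Corollary 2.** Let $S$ have gaps at least 2, and let $U_s$ be i.i.d. with a density on $[0,1]$. If $S$ is not Sidon, then $T=\{s+U_s:s\in S\}$ is almost surely stably alias-free. If $S$ is Sidon, it never is.

*Proof.* If $S$ is Sidon, so is $T$, by Lemmas 1(b) and 2. Condition (iii) then fails.

Otherwise choose tapers $\mu_n$ on $S$ with $\sum w(\mu_n)<\infty$, and transport them to $T$. Their values of $w$ still tend to zero. Their windows $H_n^T$ satisfy

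$$H^T_n(x)-H_n(x)Ee^{-iUx}=\sum_{j\ge1}\frac{(-ix)^j}{j!}\sum_s\mu_{n,s}(U_s^j-EU^j)e^{-isx}.$$

By Lemma 1(c), the supremum of the modulus over $|x|\le\Omega$ has mean at most $Ce^\Omega(1+\Omega)w(\mu_n)$. It therefore tends to zero almost surely. Finally, $\sup_Q|Ee^{-iUx}|<1$ for every compact $Q\not\ni0$, which gives (13). ∎

## VI. POISSON SAMPLING

Let $T$ now be a Poisson process on $[0,\infty)$, independent of $Z$ and known to the observer. Its intensity λ is bounded and nonincreasing. Put $\Lambda(R)=\int_0^R\lambda$. For a finitely supported integer vector $m=(m_t)_{t\in T}$, write $m\cdot t=\sum m_tt$.

**Lemma 7.** Suppose that $\Lambda(R)\le C_0\log(2+R)$ for all $R$, and put $z=1/(8+8C_0)$. Then the following hold almost surely.

(a) There is a smooth, compactly supported probability density $f_0$ with $\hat f_0(j(t-s))=0$ for all distinct $s,t\in T$ and all nonzero integers $j$.

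(b) We have

$$J=\sum_m\frac1{1+(m\cdot t)^2}\prod_{t:\,m_t\ne0}\frac z{m_t^2}<\infty .$$

*Proof.* (a) Since λ is bounded and $\lambda(t)\le\Lambda(t)/t$, we have $\lambda(t)\le C(1+t)^{-3/4}$. For $s<t$, this gives

$$\lambda(s)\lambda(t)\le C(1+s)^{-5/4}(1+t-s)^{-1/4}.$$

Hence $\sum_{s<t}\min(1,(t-s)^{-1})$ has finite mean, the sum running over pairs in $T$. It follows that $\sum_{s<t}(t-s)^{-1}<\infty$ almost surely.

Convolve a smooth, compactly supported density with the uniform laws on all the intervals $[-\pi/(t-s),\pi/(t-s)]$. The result has the required zeros.

(b) The function $q(\theta)=\sum_{j\ne0}j^{-2}e^{ij\theta}$ has mean zero, and $|q|\le4$. Thus $|\int_0^uq(tx)\,dt|\le4\min(u,2\pi/|x|)$. The nonincreasing function $\lambda1_{[0,R]}$ is a positive mixture of indicators $1_{[0,u]}$, so

$$\Big|\int_0^Rq(tx)\lambda(t)\,dt\Big|\le4\Lambda(2\pi/|x|).$$

The part of $J$ coming from vectors supported in $[0,R]$ equals

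$$\frac12\int\prod_{t\in T\cap[0,R]}(1+zq(tx))\,e^{-|x|}\,dx.$$

By the exponential formula for Poisson processes, its mean is at most $\frac12\int(2+2\pi/|x|)^{4zC_0}e^{-|x|}dx$. This bound is finite because $4zC_0\le1/2$. Let $R\to\infty$. ∎

**Lemma 8.** Fix $T$ satisfying the conclusions of Lemma 7. Let $V$ have a density $f$ of bounded variation, and let θ and the $\theta_t$ be uniform angles. Let the $N_t$ have a common rotation-invariant $C^1$ density $p$ on ℂ, with Fisher information $I=\int|\nabla p|^2/p$. Assume that all these variables are independent.

If $r^2I\le z$, the total variation distance between the laws of

$$(re^{i(\theta+tV)}+N_t)_{t\in T}\qquad\text{and}\qquad(re^{i\theta_t}+N_t)_{t\in T}$$

is at most $Cr^2I$. If $f=f_0$, it is at most $C(r^2I)^{3/2}$. The constant depends only on $f$, $z$ and $J$.

*Proof.* Put $p_\beta(y)=p(y-re^{i\beta})$. Let $p^{(j)}(y)$ be its $j$th Fourier coefficient in β, and let $\bar p=p^{(0)}$. By rotation invariance, $\int p_\beta p_{\beta'}/\bar p$ depends only on $\beta-\beta'$. Its Fourier coefficients are

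$$\kappa_j=\int|p^{(j)}|^2/\bar p,\qquad\kappa_0=1.$$

Integration by parts in β and the Cauchy–Schwarz inequality give

$$j^2|p^{(j)}|^2\le r^2\,\bar p\;\frac1{2\pi}\int_0^{2\pi}\frac{|\nabla p_\beta|^2}{p_\beta}\,d\beta .$$

Hence $\kappa_j\le r^2I/j^2$ for $j\ne0$.

On a finite subset of $T$, the chi-square divergence of the first law from the second satisfies

$$1+\chi^2=E\prod_t\sum_j\kappa_je^{ij(\theta-\theta'+t(V-V'))}=\sum_{m:\ \sum m_t=0}|\hat f(m\cdot t)|^2\prod_t\kappa_{m_t},$$

where $(\theta',V')$ is an independent copy of $(\theta,V)$. Bounded variation gives $|\hat f(u)|^2\le C/(1+u^2)$. Each nonzero $m$ in the sum has at least two nonzero entries, so $\chi^2\le CJ(r^2I/z)^2$.

For $f=f_0$, the terms with exactly two nonzero entries vanish by Lemma 7(a). Then $\chi^2\le CJ(r^2I/z)^3$. Total variation is at most $\sqrt{\chi^2}$, and these bounds do not depend on the finite subset. ∎

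**Theorem 4.** Let λ be bounded and nonincreasing. For almost every $T$, the following hold.

(a) If $\limsup_{R\to\infty}\Lambda(R)/\log R=\infty$, then $T$ contains a stably alias-free sampling set, to which Theorem 2 applies. In particular, distinct parameters give mutually singular laws of $(Z(t))_{t\in T}$.

(b) If this upper limit is finite, fix α. Any two everywhere positive, continuous densities φ and ψ of bounded variation with $\int\phi=\int\psi$ give equivalent laws of $(Z(t))_{t\in T}$. If $\phi\ne\psi$, no estimator is consistent at both.

*Proof.* (a) On $[2m,2m+1]$ the intensity is at least $\lambda(2m+1)$. Thin $T$ to this constant intensity there, and choose one point at random in each occupied interval. The result has the form $\{s+U_s:s\in S\}$, with $S\subset2\mathbb Z$ and uniform jitters independent of $S$.

The events $2m\in S$ are independent, with probabilities $1-e^{-\lambda(2m+1)}\ge c\lambda(2m+1)$. Also

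$$2\sum_{2m\le R}\lambda(2m+1)\ge\Lambda(R)-\Lambda(1).$$

The strong law gives $\limsup|S\cap[0,R]|/\log R=\infty$. By Lemmas 1(d) and 2, $S$ is not Sidon. Corollary 2 applies.

(b) We use Lindeberg's replacement method in total variation. Fix $T$ as in Lemma 7. Choose $s\in(0,1)$ with $2sf_0\le\min(\phi,\psi)/b$, and write

$$\phi/b=sf_0+(1-s)f_1,\qquad\psi/b=sf_0+(1-s)f_2 .$$

The densities $f_1$ and $f_2$ are positive and of bounded variation.

Mark each term of (2) independently with probability $s$. Marked frequencies have density $f_0$. Unmarked ones have density $f_1$ or $f_2$, according to the model. Condition on the amplitudes and the marks, whose law is the same in both models. The marked amplitudes satisfy $u_k\sim(sb/k)^{1/\alpha}$, and the unmarked amplitudes $u'_k$ are square-summable.

To *scramble* a term means to replace its phases $\theta+tV$ by independent uniform phases, one for each $t$. Let $N^k$ be the sum of the scrambled marked terms of rank greater than $k$. Its coordinates are i.i.d. and rotation invariant.

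*Fisher information.* We claim that a coordinate of $N^k$ has Fisher information

$$I_k\le C/(ku_k^2),\qquad k\ge10.\tag{16}$$

Group the ranks in $(k,2k]$ into $\lfloor k/10\rfloor$ blocks of ten. On this range the ratios $u_l/u_k$ are bounded below. The Fourier transform of the uniform law on the unit circle is $O(|y|^{-1/2})$. So a block divided by $u_k$ has characteristic function bounded by $C(1+|y|)^{-5}$.

Its density $p$ is therefore $C^2$, with Hessian bounded by a constant $M$, and it is supported in the disc of radius 10. Taylor's formula and $p\ge0$ give $|\nabla p|^2\le2Mp$. Each block thus has information at most $C/u_k^2$.

By Stam's inequality [21], the sum of $l$ independent variables of information at most $I$ has information at most $I/l$. Further independent summands cannot increase it. This proves (16).

*Marked terms.* Fix η > 0. For $k\ge K$, add $N^k$ to the unscrambled marked terms of ranks in $(K,k]$. By Lemma 8 and (16), when $K$ is large, consecutive laws in this sequence are within $Ck^{-3/2}$ of each other.

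As $k\to\infty$, their finite-dimensional laws converge to those of the marked tail beyond $K$. Total variation is lower semicontinuous. This tail is therefore within $CK^{-1/2}$ of $N^K$. Fix $K$ so that this bound is at most η.

*Unmarked terms.* Now keep $N^K$ as the smoothing noise. By Lemma 8, scrambling the $k$th unmarked term costs at most $C(u'_k)^2I_K$ for large $k$, in either model. These costs are summable. By the same limiting argument, all unmarked terms beyond a large rank $K'$ can be scrambled at total cost at most η.

*Comparison.* Let $Q_\phi$ and $Q_\psi$ be the laws of the sum of the two tails. Each is within 2η of the same scrambled law, so they are within 4η of each other.

Let $M_\phi$ and $M_\psi$ be the laws of the sum of the finitely many remaining terms. They are equivalent, since $f_1$ and $f_2$ are positive. If $M_\psi*Q_\psi(E)=0$, then $M_\phi*Q_\psi(E)=0$, and so $M_\phi*Q_\phi(E)\le4\eta$.

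The convolutions $M_\phi*Q_\phi$ and $M_\psi*Q_\psi$ are the two conditional laws of the sample, and they do not depend on η. Letting $\eta\to0$, and then exchanging φ and ψ, shows that they are equivalent. Integration over the amplitudes and marks completes the proof. ∎

Thus the intensity $c/(1+t)$ is insufficient for every constant $c$, even with exact data. Any bounded nonincreasing intensity with $t\lambda(t)\to\infty$ is sufficient, even with an unknown constant and subgaussian noise.

## VII. CONCLUSION

For sampling times with a minimal gap, and for the errors of Section II, Theorem 3 says exactly when the spectral density of a complex harmonizable stable process can be identified. When it can, a tapered periodogram suffices, with no band limit and no knowledge of α. For Poisson sampling with bounded nonincreasing intensity, the threshold is logarithmic, with or without error.

These results are qualitative, and we have not derived rates of convergence or tuning rules. Two further problems remain: the extension to real-valued processes, and a characterization for exact data on an arbitrary deterministic set.

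## REFERENCES

[1] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*, Chapman & Hall, 1994.

[2] E. Masry and S. Cambanis, "Spectral density estimation for stationary stable processes," *Stochastic Process. Appl.*, vol. 18, 1984.

[3] R. Sabre et al., "Discrete estimation of spectral density for alpha stable signals observed with an additive error," 2020, HAL hal-02900272.

[4] L. V. Hoang and E. Spodarev, "Non-ergodic statistics and spectral density estimation for stationary real harmonizable symmetric α-stable processes," *Bernoulli*, vol. 31, 2025.

[5] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *J. Soc. Indust. Appl. Math.*, vol. 8, 1960.

[6] E. Masry, "Alias-free sampling: an alternative conceptualization and its applications," *IEEE Trans. Inform. Theory*, vol. 24, 1978.

[7] S. Kunis and H. Rauhut, "Random sampling of sparse trigonometric polynomials II," *Found. Comput. Math.*, vol. 8, 2008.

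[8] Z. Xu, "Deterministic sampling of sparse trigonometric polynomials," *J. Complexity*, vol. 27, 2011.

[9] J. A. Tropp, "On the linear independence of spikes and sines," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[10] J. Bourgain and V. Milman, "Dichotomie du cotype pour les espaces invariants," *C. R. Acad. Sci. Paris*, vol. 300, 1985.

[11] J.-F. Méla, "Mesures ε-idempotentes de norme bornée," *Studia Math.*, vol. 72, 1982.

[12] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge Univ. Press, 1989.

[13] R. C. James, "Uniformly non-square Banach spaces," *Ann. of Math.*, vol. 80, 1964.

[14] Y. Katznelson and P. Malliavin, "Vérification statistique de la conjecture de la dichotomie sur une classe d'algèbres de restriction," *C. R. Acad. Sci. Paris*, vol. 262, 1966.

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[16] G. Pisier, "De nouvelles caractérisations des ensembles de Sidon," *Adv. in Math. Suppl. Stud.*, vol. 7B, 1981.

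[17] W. Rudin, "Trigonometric series with gaps," *J. Math. Mech.*, vol. 9, 1960.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[19] D. H. Roberts, J. Lehár and J. W. Dreher, "Time series analysis with CLEAN. I," *Astron. J.*, vol. 93, 1987.

[20] L. Devroye, "The equivalence of weak, strong and complete convergence in L¹ for kernel density estimates," *Ann. Statist.*, vol. 11, 1983.

[21] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, vol. 2, 1959.
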